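# Optimal a priori bounds for a nonlinear time-delayed dispersive equation: one exponential per delay interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fourth-order equation with delayed convection on a bounded interval, with clamped ends, a constant delay $\tau>0$ and a smooth damping coefficient. The known proof of global existence loses one exponential on each delay interval. We show that this loss is unavoidable. Fix $T>0$ and $k\ge3$. As $R\to\infty$, the largest norm reached up to time $T$ from histories of size $R$ in $C^k$ is a tower of exactly $\lceil T/\tau\rceil$ exponentials of $R^{4/5+o(1)}$. For histories measured in $C([-\tau,0];H_0^2)$, the tower has the same height, and its top exponent lies between $4/5$ and $1$. The histories that we construct depend on $R$ and $T$.

*Mathematics Subject Classification:* 35B45, 35K35, 35R10.

*Keywords:* nonlinear dispersive equation, time-delay, a priori bounds, transient growth, imaginary cubic oscillator.

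## 1. Introduction

The large-data theory of equations of Burgers type rests on the fact that the convection term does no work. This cancellation disappears when the convecting velocity is delayed, and it is then natural to ask how large a solution can become.

For the time-delayed Burgers equation
$$u_t-\nu u_{xx}+u(x,t-\tau)u_x=0,$$
the maximum principle prevents any growth of the amplitude. Exponential stability was obtained by Liu [11] for small delays and studied further in [14, 15]; see [10] for a related model on the line.

Ammari, Chentouf and Smaoui [1] introduced the fourth-order problem
$$
\begin{cases}
u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0,& x\in I=(0,\ell),\ t>0,\\
u=u_x=0,& x\in\{0,\ell\},\\
u(x,s)=v(x,s),& s\in[-\tau,0],
\end{cases}\tag{1.1}
$$
with $\nu,\mu,\tau>0$ and $a\ge0$. They proved global well-posedness for $v\in C([-\tau,0];H_0^2(I))$. Under conditions on $a$ and $\nu$, they also proved exponential decay when $\tau$ is below a threshold depending on $v$. The need for damping was removed in [2]. Dispersive equations with a delay in a linear term are treated in [4, 9].

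The global bound in [1] comes from applying Gronwall's lemma on successive delay intervals. For a history of size $R$, it gives $\exp^{[n]}(CR^2)$ at time $n\tau$, where $\exp^{[n]}$ is the $n$-fold iterated exponential. This looks wasteful, since the $L^2$ norm does not grow at all when $\tau=0$. Delays are known to cause blow-up or arbitrarily large transients in certain finite-dimensional systems [6, 12], but we know of no lower bound of tower type for (1.1).

We prove two results, for every fixed $\nu,\mu,\ell,\tau>0$ and $a\in C^\infty([0,\ell])$. Let $T>0$, $n=\lceil T/\tau\rceil$, $k\geq 3$ and $0<\beta<4/5$. Then, for all large $R$,
$$
\exp^{[n]}(R^{\beta})\ \le\ \sup_{\|v\|_{C^k}\le R}\ \sup_{0\le t\le T}\|u(t)\|_{H_0^2}\ \le\ \exp^{[n]}(CR^{4/5}).
$$
The upper bound is Theorem 2.3. The lower bound, which is the main result, is Theorem 4.4.

The mechanism is as follows. A velocity of size $A$ with a suitably split double zero amplifies the solution at a rate of order $A^{4/5}$. If it has $N$ such zeros in a row, the amplified mode is a descending staircase. Because the equation has order four, each step undershoots the next plateau. We tune the heights so that $N-3$ undershoots just touch zero. One delay later, this exponentially larger function is itself a velocity with double zeros, and the process repeats. The tuning is transferred to the history by solving the equation for its delayed term, in the spirit of flatness in control theory [7].

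Section 2 contains the upper bounds. Section 3 studies the linear equation near a double zero. Section 4 proves the lower bound, and Section 5 gives concluding remarks.

## 2. Upper bounds for the problem

We begin with notation. After rescaling $u$ and $t$, we take $\mu=1$. We assume $a\in C^\infty([0,\ell])$ throughout. The norm of $L^2(I)$ is $\|\cdot\|$, and $\|v\|_c=\sup_s\|v_{xx}(s)\|$. A function is *clamped* if it satisfies the boundary conditions of (1.1). Histories are always clamped, and their $C^k$ norm is taken on $\bar I\times[-\tau,0]$.

We write $\langle y\rangle=(1+y^2)^{1/2}$. We fix a smooth even cutoff $\chi$, supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. For a velocity $f$, put
$$\mathcal P_f=\partial_t-\nu\partial_x^2+\partial_x^4+f\partial_x+a .$$
Let $h$ be a clamped solution of $\mathcal P_fh=0$. Multiplying by $h$ and by $h_{xxxx}$, and using $\|h_{xx}\|^2\le\|h\|\|h_{xxxx}\|$, we get
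$$
\frac d{dt}\|h\|^2\le C(1+\|f_x\|_\infty)\|h\|^2,\qquad \frac d{dt}\|h_{xx}\|^2\le C(1+\|f\|_\infty)^4\|h\|^2.\tag{2.1}
$$
We also need the Dirichlet quotient argument of [3].

**Lemma 2.1.** *Let $h$ be as above on $[0,T]$, with $0\ne h(0)\in H_0^2(I)$ and $|f|\le B$, where $B\ge1$. Then*
$$\|h_{xx}\|\le CB^2\|h\|,\qquad e^{-CB^4}\le\|h\|\le e^{CB^4},$$
*where $C$ depends on $T$ and $h(0)$ but not on $f$.*

*Proof.* Put $F=h_t+h_{xxxx}$ and $\Xi=\|h_{xx}\|^2/\|h\|^2$. Then
$$\frac{d\Xi}{dt}\le\frac{\|F\|^2}{\|h\|^2}\le C(\Xi+B^2\Xi^{1/2}),$$
so $\Xi\le CB^4$. Finally, $|\frac d{dt}\log\|h\||\le\Xi+\|F\|/\|h\|$. ∎

From now on we consider families indexed by $R\to\infty$, and all $o(1)$ terms are uniform in time. Given a length $\delta=\delta(t)=o(1)$, the letter $P$ denotes any quantity of size $\delta^{-o(1)}$. For functions of $(x,t)$ we set
$$h'=\delta h_x,\qquad \dot h=\delta^4h_t,\qquad dy=dx/\delta,\qquad d\sigma=dt/\delta^4,\qquad b=\delta^3f,$$
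so that
$$\delta^4\mathcal P_fh=\dot h+h''''+bh'-\nu\delta^2h''+\delta^4ah .$$
Given fixed points $x_1<\dots<x_N$ in $I$ and a radius $r$ with $1/P\le r=o(1)$, we put
$$y_i=\frac{x-x_i}{\delta},\quad |y|=\min_i|y_i|,\quad J=[x_1-r,x_N+r],\quad J_0=[x_1-\tfrac r2,x_N+\tfrac r2].$$

We make the following assumptions on $b$ and on a weight $\varpi$.

* **(A1)** The function $\varphi=\delta^2b$ is clamped, its $C^3$ norm in $(x,t)$ is at most $P$, and $|\partial_t\log\delta|\le P$.
* **(A2)** We have $b,b'=O(1)$ at $x_i$, $b''\asymp1$ for $|x-x_i|\le r$, and $\varphi\ge1/P$ on the rest of $J$.
* **(A3)** At each point outside $J$, either $|\varphi_{xx}|\le\eta$ or $|\varphi|+|\varphi_x|\ge1/P$.
* **(A4)** The weight $\varpi\in[1/P,P]$ is nonincreasing in $x$ and constant in $x$ on each side of $J_0$. Also, $\dot\varpi=o(\varpi)$ and $|\varpi^{(j)}|\le C\varpi(1+|y|)^{-j}$ for $j=1,2$.

We allow $N=0$, in which case $J=\emptyset$ and $\varpi=1$. The next lemma says that fast growth can only originate near the points $x_i$.

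**Lemma 2.2.** *For each $\varepsilon\in(0,1]$ there is $\eta>0$ with the following property. Under (A1)–(A4) and for large $R$, there are a weight $\rho>0$, with $\rho\asymp\varpi/\langle b\rangle$ on $J$, and a time-dependent quadratic form $E$ such that*
$$\delta^C\|h\|^2\le\int\rho h^2dy\le E(h)\le\delta^{-C}\|h_x\|^2 .$$
*The middle inequality is an equality if $h$ is supported in $J_0$. If $h$ is clamped and $F=\delta^4\mathcal P_fh$ is supported in $J_0$, then*
$$
\frac{dE}{d\sigma}+\frac12\int\rho h''^2dy\le C_0\varepsilon E+C\int_{|y|\le Y_0}\rho h^2dy+2\int\rho Fh\,dy.\tag{2.2}
$$
*Here $C_0$ is absolute, and $C,Y_0$ are independent of $R$.*

*Proof.* The constants $C_0,C_1,C_2,Z_0$ below are absolute, and $C_0$ may change from line to line.

**Step 1:** We choose the weight. Put
$$\omega=(\varepsilon^2+b'^2)^{1/2},\qquad g=C_1\omega^{3/4},\qquad S=(g^2+b^2)^{1/2},\qquad\rho=\varpi/S.$$
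Integration by parts and Young's inequality give
$$\frac d{d\sigma}\int\rho h^2dy+\int\rho h''^2dy\le\int\mathcal V\rho h^2dy+2\int\rho Fh\,dy,$$
where $\mathcal V=(\rho b)'/\rho+C_0(\rho'/\rho)^4+C_0(\rho''/\rho)^2+o(1)$.

The function $\mathcal V$ is bounded on $\{|y|\le Y_0\}$. Elsewhere $b\varpi'\le0$, provided $Y_0$ is large. Since $(b/S)'=(g^2b'-gg'b)/S^3$, we have there
$$\mathcal V\le (g/S)^2b'+C_0(\omega/S)^4+C_\varepsilon(d+d^4)+CY_0^{-4}+o(1),$$
where
$$d=(|b''|+|b'''|^{1/2})\,\omega^{-1/4}g/S .$$
By (A1), $|b^{(j)}|\le\delta^{j-2}P$. Hence $d$ is small in each case allowed by (A2) and (A3):

* $d\le C_\varepsilon\eta+o(1)$ where $|b''|\le\eta$;
* $d=o(1)$ where $|\varphi|+|\varphi_x|\ge1/P$;
* $d=O(|y|^{-1/4})$ where $|x-x_i|\le r$.

Moreover, $(\omega/S)^4\le C_1^{-4}(g/S)^2\omega$. Taking $C_1$ and $Y_0$ large and $\eta$ small, we obtain
$$\mathcal V\le2(g/S)^2\max(b',0)+2\varepsilon\qquad\text{for }|y|>Y_0.$$

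**Step 2:** We locate the set $\Sigma=\{|y|>Y_0,\ (g/S)^2b'>2\varepsilon\}$. On $\Sigma$,
$$b'>2\varepsilon,\qquad |b|\le C_1\omega^{5/4}\varepsilon^{-1/2}\le\delta^{-5/4}P.$$
Thus $\Sigma$ misses $J$ when $Y_0$ is large. At each of its points, either $|b''|\le\eta$ or $b'\ge1/(\delta P)$. The same alternative holds at every zero of $b$ outside $J$ with slope at least $\varepsilon/2$.

Let $s$ be the value of $b'$ at a point of either kind. If $\eta$ is small in terms of $\varepsilon$ and $Z_0$, then $b'$ varies by at most $s/10$ within the $y$-distance $2Z_0s^{3/4}/\varepsilon$. Indeed, this distance is at most $\delta^{-3/4}P$, so $b''$ varies by $o(1)$ over it.

For each such zero, put $q=s/\varepsilon$ and $Z=Z_0q$, and let $z$ be $s^{1/4}$ times the signed $y$-distance to the zero. The intervals $|z|\le Z$ are disjoint and avoid $\partial I$, because $b'>0$ on them. They also avoid $J_0$. For large $Z_0$, the intervals $|z|\le Z/2$ with $q\ge1$ cover $\Sigma$.

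**Step 3:** We add a term to the energy on each of these intervals. We omit the constant factor $\varpi$. There,
$$\rho\,dy\asymp s^{-1}\langle z\rangle^{-1}dz,\qquad h''''+bh'=s(h_{zzzz}+\tilde bh_z),$$
with $\tilde b(0)=0$ and $\frac12\le\tilde b_z\le2$. Let $\bar h$ be the average of $h$ with weight $\chi(z)$, and put $\mathcal N=\int\chi(z/Z)^4h_z^2dz$.

Since $|h-\bar h|^2\le C_0\langle z\rangle\mathcal N$ for $|z|\le Z/2$, the contribution of $\Sigma$ in Step 1 is at most
$$C_0\int_{|z|\le Z/2}\langle z\rangle^{-3}h^2dz\le C_0(\bar h^2+\mathcal N).$$
Disregard for a moment the terms containing $\nu$ and $a$, and the time dependence of $z$ and $q$. The equations for $h$ and $h_z$ then give
$$\Big|\frac{d\bar h}{d\sigma}\Big|\le C_0s\mathcal N^{1/2},\qquad \frac{d\mathcal N}{d\sigma}\le-\frac s2\mathcal N-s\int\chi(z/Z)^4h_{zzz}^2dz+C_0sZ^{-4}\int_{|z|\le Z}h_z^2dz.$$
Here transport acting on the cutoff has the favorable sign. By interpolation,
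$$\int_{|z|\le Z}h_z^2dz\le C_0q^{1/2}Z\int_{|z|\le Z}\rho(h''^2+\varepsilon h^2)dy.\tag{2.3}$$
Therefore $E_*=\varepsilon^{-1}(\bar h^2+C_2q\mathcal N)$ satisfies
$$\frac{dE_*}{d\sigma}\le\bar h^2+\Big(C_0-\frac{C_2}2\Big)q^2\mathcal N+C_0C_2Z_0^{-3}\int_{|z|\le Z}\rho(h''^2+\varepsilon h^2)dy.$$
Choose $C_2$ large, and then $Z_0$ large. Define
$$E=\int\rho h^2dy+\sum\varpi\,(1-\chi(q))E_*,$$
where the sum runs over the zeros of Step 2.

It remains to account for the disregarded terms. The motion of $z$ adds a velocity $O(\delta^2P)$, the logarithmic $\sigma$-derivative of $q$ is $O(\delta^3P)$, and $q\le P/\delta$. The terms with $\nu$ and $a$ carry factors $\delta^2$ and $\delta^4$. By (2.3), all these contributions are $o(1)$ times the sum of $E$ and the dissipative terms. This proves (2.2). The other assertions follow from the definitions. ∎

We can now state the upper bounds.

**Theorem 2.3.** *Let $a\in C^\infty([0,\ell])$, $T>0$ and $n=\lceil T/\tau\rceil$. There is $C$ such that, for large $R$ and $0\le t\le T$, the solution of (1.1) satisfies*
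$$\|u_{xx}(t)\|\le\exp^{[n]}(CR)\quad\text{if }\|v\|_c\le R,$$
$$\|u_{xx}(t)\|\le\exp^{[n]}(CR^{4/5})\quad\text{if }\|v\|_{C^3}\le R.$$

*Proof.* By (2.1), a bound $B\ge1$ for $\|u_{xx}\|$ on one delay interval gives the bound $e^{CB}$ on the next. This proves the first estimate.

For the second, apply Lemma 2.2 on $[0,\tau]$ with $N=0$, $\varepsilon=1$ and $\delta=(\eta/R)^{1/5}$. It gives $\|u\|\le R^C\exp(CR^{4/5})$ on that interval. Now use (2.1) and iterate as before. ∎

## 3. The linear equation near a double zero

In this section, primes are ordinary derivatives. We study
$$L_p=\partial_y^4+(y^2-p)\partial_y\qquad\text{on }\mathbb R.$$
Let $\varrho>0$ be smooth, equal to $1$ for $y\le0$ and to $y^{-6}$ for $y\ge1$. Denote by $\|\cdot\|_\varrho$ the norm of $L^2(\varrho\,dy)$. Let $V$ be the space with norm
$$\|g\|_V^2=\int\varrho\,(|g''|^2+\langle y\rangle|g|^2)\,dy.$$
It embeds compactly in $L^2(\varrho\,dy)$, and we write $V^*$ for its dual with respect to that space. Integration by parts gives, locally uniformly in $p$,
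$$\operatorname{Re}\int\varrho\,\bar gL_pg\,dy\ge c\|g\|_V^2-C\|g\|_\varrho^2.\tag{3.1}$$

We use two known facts.

First, the imaginary cubic oscillator $-d^2/d\xi^2+i\xi^3$ on $L^2(\mathbb R)$ has an unbounded sequence of eigenvalues, with Schwartz eigenfunctions. The eigenvalues are real and positive [5, 13], and the large ones are algebraically simple [8, Proposition 3.2].

Second, suppose that $b$ is large and positive and that $|b'|/b^{4/3}$ is small. Then $f'''+bf=F$ has an exponential dichotomy. Indeed, in the variable $\int b^{1/3}dy$, the system for $(f,b^{-1/3}f',b^{-2/3}f'')$ is close to a constant system whose eigenvalues are the cube roots of $-1$. For polynomial weights $m$ and polynomially bounded $f$, it follows that
$$\sup m\,(b|f|+|f'''|)\le C\sup m|F|+\text{terms at the finite endpoints}.\tag{3.2}$$

In particular, let $g\in V$ solve $(z+L_p)g=0$. Repeated use of (3.2) with $f=g'$ shows that $g$ decays rapidly at $-\infty$, and that $g^{(j)}=O(y^{-1-j})$ at $+\infty$ for $j\ge1$. This justifies the integrations by parts below.

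**Lemma 3.1.** *There are $p_*>0$ and a real Schwartz function $w$ with $w'''+(y^2-p_*)w=0$ and $\int w=1$ such that the following holds. Put*
$$\Psi(y)=\int_{-\infty}^yw,\qquad\pi(g)=\int g(y)w(-y)\,dy,\qquad\theta=\pi(\Psi).$$

1. *We have $\pi\circ L_{p_*}=0$, $\pi(w)\ne0$ and $0<\theta<4/3$.*
2. *The zeros of $\Psi$ are simple. It attains its maximum $m_*>1$ at a single point $y_*$, with $y_*\ne0$ and $\Psi''(y_*)<0$.*
3. *If $0\ne g\in V$, $\operatorname{Re}z\ge0$ and $(z+L_{p_*})g=0$, then $z=0$ and $g$ is a multiple of $\Psi$.*

*Proof.* The Fourier transform conjugates $\partial_y^3+y^2$ to the imaginary cubic oscillator, up to reflection. Let $p\to\infty$ along its eigenvalues, and let $w$ be a real eigenfunction. The adjoint eigenfunction is $w(-y)$. Hence $\pi\circ L_p=0$, and algebraic simplicity gives $\pi(w)\ne0$.

Let $0\ne g\in V$ solve $(z+L_p)g=0$ with $\operatorname{Re}z\ge0$. The function $\int_{-\infty}^yw$ is one example. Put
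$$\zeta=(2\sqrt p)^{1/4}(y+\sqrt p),\qquad\epsilon=(2\sqrt p)^{-5/4},\qquad\tilde z=z/(2\sqrt p).$$
Then $f=g_\zeta$ solves
$$\tilde zf+f_{\zeta\zeta\zeta\zeta}+\big((\epsilon\zeta^2-\zeta)f\big)_\zeta=0.$$
Multiply by $(1+\zeta^2)\bar f$ and take real parts. The boundary term at $+\infty$ is nonnegative, so
$$\int(1+\zeta^2)|f_{\zeta\zeta}|^2+\frac12\int(\zeta^2+2\epsilon\zeta-1)|f|^2\le4\int|f_\zeta|^2.$$
Normalize $f$ in $L^2$. By interpolation, $\int(1+\zeta^2)(|f_{\zeta\zeta}|^2+|f|^2)$ is bounded. Thus a subsequence converges in $L^1\cap L^2$ to a nonzero limit. Testing the equation shows that $\tilde z$ is bounded, so we may assume that it converges and that $f$ converges in $C^2_{\rm loc}$.

On each half-line, the Fourier transform of the limit is a multiple of $|\xi|^{-\tilde z}e^{-\xi^4/4}$. It is continuous at $0$. Therefore the limit of $\tilde z$ is $0$, and the limit of $f$ is $cG$, where $c\ne0$ and $\hat G=e^{-\xi^4/4}$. Consequently $g\to c\Phi$ uniformly, where $\Phi=\int_{-\infty}^\zeta G$.

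In particular, $\int w\ne0$, and we normalize it to $1$. The measures $w(-y)dy$ then have bounded variation and concentrate near $\zeta=1/\epsilon$. Hence $\theta\to1$ and $\pi(g)\to c\ne0$. Since $z\pi(g)=0$, we get $z=0$ for large $p$, and then $g'$ is a multiple of $w$. This proves (1) and (3).

We turn to (2). Since $G$ is even and $\int\zeta^2G=0$, we have $\int_0^\infty\zeta(1-\Phi)d\zeta=0$. Thus $\max\Phi>1$. The function $2GG''-G'^2$ has derivative $2\zeta G^2$ and vanishes at $\pm\infty$. It is therefore negative, so the critical points of $\Phi$ are nondegenerate.

A nonzero solution of $g''''+bg'=0$ cannot have two double zeros in an interval where $b'\le0$, because $\int(g''^2-\frac12b'g^2)$ would vanish between them. Rapid decay at $-\infty$ counts as a double zero here. Applied to $\Phi-\max\Phi$, this shows that $\Phi$ has a single maximum point. The assertions about the maximum of $\Psi$ follow for large $p$, with $y_*<0$.

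Applied to $\Psi$, the same observation excludes double zeros in $y\le0$. For $y\ge0$ we have $\Psi=1+o(1)$. Any sufficiently large eigenvalue can thus serve as $p_*$. ∎

**Lemma 3.2.** *Let $g(y,\sigma)$ be supported in a bounded $y$-interval and solve $g_\sigma+L_pg+sg=F$ on $[\sigma_0,\sigma_1]$. Then*
$$\int_{\sigma_0}^{\sigma_1}\|g\|_V^2\,d\sigma\le C\|g(\sigma_0)\|_\varrho^2+C\int_{\sigma_0}^{\sigma_1}\|F\|_{V^*}^2\,d\sigma$$
*in each of the following cases.*

* *(a) $p=p_*$, $0\le s\le1$ and $\pi(g)\equiv0$. Here $C$ is absolute.*
* *(b) $|p-p_*|\le C_1s$ and $(p-p_*)\pi(w)/\theta\le2s/3$, where $s>0$ is small in terms of $C_1$. Here $C=C(p,s)$.*

*Proof.* Put $\tilde L=L_{p_*}+\Psi\pi(\cdot)$ in case (a), and $\tilde L=L_p+s$ in case (b). We claim that $z+\tilde L$ has no kernel in $V$ when $\operatorname{Re}z\ge0$.

In case (a), applying $\pi$ to a kernel element gives $(z+\theta)\pi(g)=0$. Lemma 3.1(3) then gives $g=0$.

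In case (b), suppose that $(z+L_p)g=0$ with $\operatorname{Re}z\ge s$ and $\|g\|_\varrho=1$ along a sequence $s\to0$. By (3.1) and Lemma 3.1(3), a subsequence converges weakly in $V$ to a nonzero multiple of $\Psi$. Since $z\pi(g)=(p-p_*)\pi(g')$, we obtain $\operatorname{Re}z\le2s/3+o(s)$, a contradiction.

Now consider $\tilde L$ on $(-Y,Y)$ with clamped ends. For large $Y$, the inverse of $z+\tilde L$ is bounded from the dual of $V\cap H_0^2(-Y,Y)$ to $V$, uniformly in $Y$ and in $\operatorname{Re}z\ge0$. Otherwise, (3.1) and compactness would give a nonzero limit of approximate kernel elements. Testing the equation would bound $z$, and the limit would contradict the claim.

Plancherel's theorem for the Laplace transform now proves the estimate for zero initial data. For general data, subtract the solution of $g_\sigma+(\tilde L+C)g=0$ with the same data, which is controlled by (3.1). ∎

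## 4. Optimality of the bounds

Let $K=K(R)\to\infty$. A family of smooth functions is *$K$-tame* if each derivative, including that of order zero, is bounded by $K^C$. The exponent may depend on the order but not on $R$.

We shall use the following consequence of rescaling and standard parabolic estimates. Suppose that $f$ is $K$-tame, and that $h$ is a clamped solution of $\mathcal P_fh=0$ or of the adjoint equation. Then each derivative of $h$ is bounded by a power of $K$ times the supremum of its $H^{-1}$ norm over an adjacent time interval of length $K^{-C}$.

### 4.1. Two auxiliary results

For a solution $u$ of (1.1), write $u_j(x,t)=u(x,t-j\tau)$.

**Lemma 4.1.** *Let $n\ge0$, and let $W\subset((n-1)\tau,n\tau)$ be a compact interval on which $u_0,\dots,u_n$ are smooth. Let $g_0$ be smooth and compactly supported in the interior of $I\times W$. Suppose that*
$$g_{j+1}=-\frac{\mathcal P_{u_{j+1}}g_j}{\partial_x(u_j+g_j)},\qquad0\le j<n,\tag{4.1}$$
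*defines smooth functions vanishing outside the support of $g_0$. Then (1.1) has a solution $\tilde u$ with $\tilde u_j=u_j+g_j$ on $W$ for $0\le j\le n$, and with $\tilde u=u$ at all other times up to $\min W+\tau$.*

*Proof.* Formula (4.1) says exactly that $\mathcal P_{u_{j+1}+g_{j+1}}(u_j+g_j)=0$. The function $u_n+g_n$ belongs to the history, where no equation is imposed. ∎

We record the cost of this operation. Suppose that $u_j$ and $1/\partial_xu_j$, for $j\ge1$, are $K$-tame on the support of $g_0$. By (4.1),
$$\|g_j\|_{C^k}\le K^C\|g_1\|_{C^{k+4n}}\qquad(j\ge1),\tag{4.2}$$
provided the norm on the right is at most $K^{-C}$. The $g_j$ are then tame if $g_1$ is.

The first quotient in (4.1) can be made smooth even at a critical point of $u$. Suppose that $u=A(t)\phi$, where $\phi$, $\log A$ and $1/r$ are $K$-tame and $\phi_{xx}\asymp1$ for $|x-x_i|\le r$. Given $\alpha_0(t)$ and $\alpha_1(t)$, let $\xi(t)$ be the zero of $u_x+\alpha_1$ near $x_i$. Set
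$$
\begin{aligned}
g_0&=\chi\Big(\frac{x-x_i}r\Big)\big[\alpha_0+\alpha_1(x-x_i)+\alpha_4(x-\xi)^4\big],\\
24\alpha_4&=-\mathcal P_{u_1}\big(\alpha_0+\alpha_1(x-x_i)\big)\big|_{x=\xi}.
\end{aligned}\tag{4.3}
$$
For $n=0$ we take $\alpha_4=0$.

Assume that $\phi_x(x_i,t)$, together with $\alpha_0/A$, $\alpha_1/A$ and sufficiently many of their derivatives, is at most $\epsilon\le K^{-C}$ in modulus. Then $\xi$ is the only zero of the first denominator for $|x-x_i|\le r$. This zero is simple, and the numerator vanishes there. Thus $g_1$ is smooth, and $\|g_1\|_{C^{k+4n}}\le K^C\epsilon$.

The second result is a quantitative form of unique continuation.

**Lemma 4.2.** *Let $\mathcal B\subset I\times\mathbb R$ be a square with center $(x_0,t_0)$ and half-side $d\ge K^{-C}$. Let $U$ be a clamped solution of $\mathcal P_fU=0$ for $|t-t_0|\le d$, where $f$ is $K$-tame. Assume that each derivative of $U$ is bounded by $\exp(K^C)$, with $C$ depending on the order, and that*
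$$\|U(t_0)\|\ge\exp(-K^C),\qquad\|U_{xx}(t_0)\|\le K^C\|U(t_0)\|.$$
*Assume also that $a$ is constant or that $|a_x|\ge c>0$ on $\mathcal B$. Then $\sup_{\mathcal B}|U_x|\ge\exp(-K^{C'})$ for some $C'$ and all large $K$.*

*Proof.* Put $h=U_x$ if $a$ is constant, and $h=U$ otherwise. Then
$$|h_t+h_{xxxx}|\le K^C(|h|+|h_x|+|h_{xx}|).$$
Decrease $d$ by a power of $K$ so that $[d,\ell-d]$ carries half of $\|h(t_0)\|^2$. This is possible because $U$ is clamped. Then $|h|\ge\exp(-K^C)$ on a square of side $\exp(-K^C)$ about some point $(\bar x,t_0)$ with $\bar x\in[d,\ell-d]$.

We claim that $\|h\|_{C^3(\mathcal B)}\ge\exp(-K^C)$. This is clear if $|\bar x-x_0|\le d$, so by symmetry assume $\bar x>x_0+d$. Trèves' inequality [16] gives, for $s\ge1$ and $g\in C_c^\infty(\mathbb R^2)$,
$$\sum_{j=0}^3s^{(4-j)/2}\big\|e^{s(\ell-x)^2}\partial_x^jg\big\|_{L^2}\le C\big\|e^{s(\ell-x)^2}(g_t+g_{xxxx})\big\|_{L^2}.$$
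Let $s$ be a large power of $K$. For $g$ supported in $|t-t_0|\le d$, the left side absorbs the lower-order terms. It also absorbs the error made by replacing $(\ell-x)^2$ with
$$\vartheta=(\ell-x)^2-4\ell^2(t-t_0)^2/d^2.$$
Apply the resulting inequality to $h$ times a cutoff supported in $(x_0,\ell)\times(t_0-d,t_0+d)$ and equal to $1$ on $[x_0+\frac d2,\ell-\frac d2]\times[t_0-\frac d2,t_0+\frac d2]$. Where the cutoff varies outside $\mathcal B$, we have $\vartheta\le d^2/4$. On the small square, $\vartheta\ge d^2/2$. Hence
$$e^{sd^2/2-K^C}\le e^{sd^2/4+K^C}+K^Ce^{s\ell^2}\|h\|_{C^3(\mathcal B)},$$
which proves the claim.

If $a$ is not constant, use the identity $a_xU=-\mathcal P_fU_x-f_xU_x$. In both cases we obtain $\|U_x\|_{C^7(\mathcal B)}\ge\exp(-K^C)$. Interpolation with the $C^8$ bound finishes the proof. ∎

### 4.2. Gain of one exponential

Consider a family of solutions with smooth histories, for which $u(\cdot,0)\ne0$ is independent of $R$. We call it a *configuration of type $(n,N,\Lambda,\eta)$* if there are

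* points $x_1<\dots<x_N$ in $I$ and numbers $\kappa_i\in[1/\Lambda,\Lambda]$, independent of $R$, with $a_x(x_i)\neq0$ unless $a$ is constant;
* numbers $K\to\infty$ and $r\to0$ with $r\ge K^{-C}$;
* an interval $W=[t_-,t_+]\subset((n-1)\tau,n\tau)$ on which $u=A(t)\phi(x,t)$, with $A>0$ increasing,

such that the following conditions hold for $t\in W$.

* **(H1)** We have $\log A(t_-)\ge K^c$ and $\log A(t_+)/\log A(t_-)\to\infty$. Moreover, $\|u(s)\|_\infty\le A(t)^2$ for all $s\le t$, and $\|v\|_\infty\le A(t_+)^2$.
* **(H2)** The functions $\log A,\phi,u_1,\dots,u_n$ are $K$-tame. Also, $|\partial_xu_j|\ge K^{-C}$ for $|x-x_i|\le r$ and $1\le j\le n$.
* **(H3)** We have $\phi=\phi_x=0$ at $x_i$, $\phi_{xx}=2\kappa_i+o(1)$ for $|x-x_i|\le r$, and $\phi\ge K^{-C}$ on the rest of $J$.
* **(H4)** At each point outside $J$, either $|\phi_{xx}|\le\eta$ or $|\phi|+|\phi_x|\ge K^{-C}$.

We allow the symmetry $u(x,t)\mapsto-u(\ell-x,t)$, which replaces $a(x)$ by $a(\ell-x)$. If it is needed only for some values of $R$, we treat the two subfamilies separately.

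**Proposition 4.3.** *Let $n\ge0$, $N\ge4$, $\Lambda\ge1$, $k\ge3$ and $0<\beta<4/5$. There is $\hat\Lambda=\hat\Lambda(N,\Lambda)$ such that for every $\hat\eta>0$ there is $\eta>0$ with the following property. Every configuration of type $(n,N,\Lambda,\eta)$ can be modified into one of type $(n+1,N-3,\hat\Lambda,\hat\eta)$ with*
$$\hat W\subset W+\tau,\qquad\log\hat A(\hat t_+)\ge A(t_+)^\beta.$$
*The history changes in $C^k$ by $o(1)$ if $n\ge1$, and by $o(A(t_+))$ if $n=0$.*

*Proof.* The parameters are fixed in the following order: a large integer $Q$, a large integer $M$, a small ratio $\iota>0$, a small rate $\lambda>0$, and finally $\eta$. Then $R\to\infty$. Put
$$\hat K=A(t_+)^{1/(Q+4)},\qquad\delta=A^{-1/5},$$
and define $t_j$ by $A(t_j)=\hat K^j$ for $1\le j\le Q+4$. We use the scaled notation of Section 2, with $\sigma=0$ at $t_2$. By (H1) and (H2), every power of $K$ is of size $P$, and $t_{j+1}-t_j\ge1/P$.

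**Step 1:** We construct the staircase at a frozen time. Its heights are
$$c_0=0,\qquad c_i=(1-1/m_*)^{i-1}\ \ (1\le i\le N-2),\qquad c_{N-1}=\iota c_{N-2},\qquad c_N=0.$$
By Sard's theorem, we may choose $\iota$ so that $1/(1-\iota)$ is a regular value of $\Psi$. For $2\le i\le N-2$,
$$c_{i-1}+(c_i-c_{i-1})\Psi=c_{i-1}(1-\Psi/m_*).\tag{4.4}$$
This function is positive except for a nondegenerate double zero at $y_*$.

Introduce parameters $p_i$ and $q_i$, with $q_1=q_{N-1}=q_N=0$. Put $\zeta_i=\kappa_i^{1/5}y_i+q_i$, $\chi_i=\chi((x-x_i)/r)$ and
$$b_{p,q}=\delta^{-2}\phi+\sum_i\chi_i\kappa_i^{3/5}\big(2q_i\kappa_i^{1/5}y_i+q_i^2-p_i\big).$$
For bounded $y_i$, we have $b_{p,q}=\kappa_i^{3/5}(\zeta_i^2-p_i)+o(1)$.

To construct the staircase on the whole line, extend $\phi$ from $J_0$ by interpolating to $\kappa_1(x-x_1)^2$ on the left and to $\kappa_N(x-x_N)^2$ on the right. Extend $a$ smoothly with compact support. With $B=1+\delta^{-2}\phi$ and $m=(1+\operatorname{dist}(x,[x_1,x_N])/\delta)^M$, define
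$$|F|_0=\sup m|F|,\qquad|\psi|_1=\sup m\,(|\psi|+B|\psi'|+|\psi''''|).$$
We solve for $X=(\psi,p,q)$ the problem
$$
\begin{gathered}
\mathcal F(X):=\lambda\psi+\psi''''+b_{p,q}\psi'=F,\\
\psi(x_i)=\psi'(x_i)=0\quad(2\le i\le N-2),\qquad\psi\Big(\frac{x_i+x_{i+1}}2\Big)=c_i\quad(i=1,N-1).
\end{gathered}\tag{4.5}
$$
For $\lambda=0$ and $F=0$, it is solved up to $o(1)$ by the point $X^*$ given by
$$p_i=p_*,\qquad q_2=\dots=q_{N-2}=y_*,\qquad\psi^*=\sum_i(c_i-c_{i-1})\Psi(\zeta_i).$$

We claim that the linearization at $X^*$, with $\lambda=0$, is uniformly invertible. The operator $f\mapsto f'''+b_{p,q}f$ has index $0$, since it has one decaying solution at $+\infty$ and two at $-\infty$. Requiring $\int\psi'=0$ lowers the index by one. There are $2N-3$ scalar unknowns and $2N-4$ scalar constraints, so the total index is $0$.

Next, (H3) gives
$$\int_{|y|>Y_1}\frac{dy}B\le\frac C{Y_1}+o(1).\tag{4.6}$$
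Together with (3.2), this yields, for a fixed large $Y_1$,
$$|\psi|_1\le C|\psi''''+b_{p,q}\psi'|_0+C\sup_{|y|\le Y_1}|\psi'|.$$
If the claim failed, compactness would therefore give a nonzero collection $(\tilde\psi_i,\tilde p_i,\tilde q_i)$ with $\tilde\psi_i'=O(\langle\zeta\rangle^{-2})$ and
$$L_{p_*}\tilde\psi_i+(c_i-c_{i-1})(2\tilde q_i\zeta-\tilde p_i)w=0.$$
By (4.6), the limits match: $\tilde\psi_i(+\infty)=\tilde\psi_{i+1}(-\infty)=:\tilde c_i$. Since $L_{p_*}w=-2\zeta w$, applying $\pi$ gives $\tilde p_i=0$. Hence
$$\tilde\psi_i=\tilde c_{i-1}+(\tilde c_i-\tilde c_{i-1})\Psi+(c_i-c_{i-1})\tilde q_iw.$$
The weight and the midpoint constraints give $\tilde c_0=\tilde c_1=\tilde c_{N-1}=\tilde c_N=0$. The constraints $\tilde\psi_i(y_*)=0$ then give $\tilde c_i=0$ successively. Finally, $\tilde\psi_i'(y_*)=0$ gives $\tilde q_i=0$. This contradiction proves the claim.

By the inverse function theorem, (4.5) has a unique solution near $X^*$ for small $\lambda$ and $|F|_0$. It satisfies $X-X^*=O(\lambda+|F|_0)+o(1)$.

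Let $X_0$ be the solution for $F=0$, and put $\lambda_i=\lambda\kappa_i^{-4/5}$. Every limit point of $X_0$ as $R\to\infty$ solves $(\lambda_i+L_{p_i})\psi_i=0$, with matching limits and with the constraints of (4.5). By the same linear estimate, this limit system has only one solution near the base point. Thus $X_0$ converges, uniformly in $t$, to a collection $(\psi_i,p_i^\infty,q_i^\infty)$.

Applying $\pi$ gives $\lambda_i\pi(\psi_i)=(p_i^\infty-p_*)\pi(\psi_i')$. For $i\ge2$, it follows that
$$
(p_i^\infty-p_*)\frac{\pi(w)}\theta=\lambda_i\Big(1-\frac{c_{i-1}}{\theta(c_{i-1}-c_i)}\Big)+O(\lambda^2)\le\frac{\lambda_i}3.\tag{4.7}
$$

**Step 2:** We account for the time dependence and tune the velocity. To produce $b_{p,q}$, we use (4.3) with
$$\alpha_0=\delta^{-3}\kappa_i^{3/5}(q_i^2-p_i),\qquad\alpha_1=2\delta^{-4}\kappa_i^{4/5}q_i.\tag{4.8}$$
The quartic terms add a function $b^\sharp$ to the scaled velocity. It depends smoothly on $p$, $q$ and their first time derivatives. When these are bounded by $P$, we have $|\alpha_4|\le\delta^{-4}P$ and $\xi-x_i=O(\delta)$, so $|b^\sharp|\le\delta PB$. Put
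$$\mathcal R(X)=\dot\psi-\nu\delta^2\psi''+\delta^4a\psi+b^\sharp\psi',$$
and define $X_{j+1}$ by (4.5) with $F=-\mathcal R(X_j)$.

By (H2) and (H3), $|\partial_t^l\phi|\le P\phi$ for every $l$. Differentiating (4.5) therefore bounds every time derivative of $X_j$ by $P$. The map $\mathcal R$ and its differences gain a factor $\delta P$ at the cost of one time derivative. By induction,
$$\partial_t^l(X_{j+1}-X_j)=O(\delta^{j+1}P)\qquad\text{for every }l.$$
We take $X=X_M$ and cut off $\psi$ near the ends of $J_0$, where it is $O(\delta^MP)$.

Multiply (4.8) by a time cutoff that is supported in $(t_1,t_{Q+4})$ and equals $1$ on $[t_2,t_{Q+3}]$, and apply Lemma 4.1. All derivatives of $\alpha_0/A$ and $\alpha_1/A$ are $O(\delta P)$. So $u_1,\dots,u_n$ change by less than any power of $1/K$, in every fixed $C^l$ norm.

We keep the name $u$ for the new solution and put $U(t)=u(t+\tau)$. On $[t_2,t_{Q+3}]$ we have $\mathcal P_uU=0$, and $b=\delta^3u$ satisfies (A1)–(A3). Moreover,
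$$F_0:=\delta^4\mathcal P_u\psi+\lambda\psi\quad\text{is supported in }J_0,\qquad|F_0|\le\delta^{M-2}.$$

**Step 3:** We show that the staircase dominates all other modes. In this step, $U$ is any clamped solution of $\mathcal P_uU=0$, and $\zeta_i$ is defined with $q_i^\infty$.

Let $Y\to\infty$ so slowly that $Y\le P$ and $b=\kappa_i^{3/5}(\zeta_i^2-p_i^\infty)+o(1)$ for $|\zeta_i|\le Y$. Choose $\varpi$ as in (A4), locally constant outside the intervals $-2Y\le\zeta_i\le0$ and comparable to $\varpi_i\langle\zeta_i\rangle^6$ on them. Here the $\varpi_i$ are constants, with $\varpi_1=1$. Apply Lemma 2.2 with $C_0\varepsilon=\lambda/2$; this fixes $\eta$. Then
$$\int\rho\psi^2dy\le C,\qquad\varpi_i\varrho(\zeta_i)\le C\langle\zeta_i\rangle^{-4}\rho\quad\text{for }|\zeta_i|\le Y.\tag{4.9}$$

Write
$$U=e^{\lambda\sigma}(\gamma\psi+h),\qquad h_i=\chi(\zeta_i/Y)h,$$
where $\gamma(t)$ is determined by $\pi(h_1)=0$. This is possible because $\pi(\chi(\zeta_1/Y)\psi)=\theta+O(\lambda)+o(1)$. Put $D=\int\rho(h''^2+h^2)dy$. In the variable $\zeta_i$,
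$$\partial_\sigma h_i+\lambda h_i+\kappa_i^{4/5}L_{p_i^\infty}h_i=F_i-\chi(\zeta_i/Y)(\dot\gamma\psi+\gamma F_0),$$
with $\varpi_i\|F_i\|_{V^*}^2=o(D)$.

To check this bound, note that the largest commutator term is $O(Y)h$ and is supported where $|\zeta_i|\asymp Y$. By (4.9), it contributes $O(Y^{-2}D)$. The term containing $h'''$ is integrated by parts once. All remaining coefficients are $o(1)$.

Applying $\pi$ to the equation for $h_1$ gives
$$|\dot\gamma|\le C\lambda\|h_1\|_V+o(D^{1/2})+\delta^{M-3}|\gamma|,$$
with $C$ independent of $\lambda$. Apply Lemma 3.2(a) to $e^{\lambda\sigma/2}h_1$, and absorb the terms of order $\lambda$. For $i\ge2$, apply Lemma 3.2(b) to $e^{\lambda\sigma/2}h_i$ with $s=\lambda_i/2$, which is allowed by (4.7). With $E=E(h)$, we get on every interval $[\sigma_0,\sigma_1]$
$$\int e^{\lambda\sigma}\Big(\dot\gamma^2+\sum_i\varpi_i\|h_i\|_V^2\Big)d\sigma\le Ce^{\lambda\sigma_0}E(\sigma_0)+\int e^{\lambda\sigma}\big(o(D)+C\delta^{2M-6}\gamma^2\big)d\sigma.$$
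On the other hand, (2.2) applied to $e^{\lambda\sigma}h$ gives
$$\frac{dE}{d\sigma}+\lambda E+cD\le C\Big(\dot\gamma^2+\sum_i\varpi_i\|h_i\|_V^2+\delta^{2M-6}\gamma^2\Big).$$
Combining these two estimates, we obtain
$$e^{\lambda\sigma_1}E(\sigma_1)+\int_{\sigma_0}^{\sigma_1}e^{\lambda\sigma}\dot\gamma^2d\sigma\le Ce^{\lambda\sigma_0}E(\sigma_0)+C\int_{\sigma_0}^{\sigma_1}e^{\lambda\sigma}\delta^{2M-6}\gamma^2d\sigma.\tag{4.10}$$

Put $\Gamma=\gamma(t_{Q+3})$ and $H=E(\sigma_0)^{1/2}$, where $\sigma_0\in[0,2]$. Let $\Theta$ be the supremum of $|\gamma|/(|\Gamma|+He^{-\lambda\sigma/4})$ over $\sigma\ge\sigma_0$. If $H=0$, replace it by a positive number and pass to the limit.

We have $d\log\delta/d\sigma=o(1)$, and $\int\delta^{M-3}d\sigma=o(1)$ for $M\ge8$. Use (4.10) to bound $\int|\dot\gamma|\,d\sigma$ on unit intervals, and sum from $\sigma$ to the final time. This gives
$$|\gamma-\Gamma|\le CHe^{-\lambda\sigma/2}+o(1)\,\Theta\,(|\Gamma|+He^{-\lambda\sigma/4}).$$
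Hence $\Theta\le C$, and so
$$|\gamma-\Gamma|\le CHe^{-\lambda\sigma/4}+o(|\Gamma|),\qquad E^{1/2}\le CHe^{-\lambda\sigma/4}+C\delta^{M-3}|\Gamma|.\tag{4.11}$$
In particular, $\Gamma$ is a linear functional of $U$, with $|\Gamma|\le CE(U)^{1/2}$ at each $\sigma_0\in[0,2]$. If $U=\psi$ at $\sigma=0$, then $\Gamma=1+o(1)$.

**Step 4:** We make sure that the actual solution excites this mode. Only times with $\sigma\le2$ are involved, and there $A\le2\hat K^2$. The exponents in this step are therefore independent of $Q$, $M$ and $\lambda$.

Write $\Gamma=\int_I\Upsilon U\,dx$, where $\Upsilon$ solves the adjoint equation. By Step 3, $\|\Upsilon\|_{H^{-1}}\le\hat K^C$ for $0\le\sigma\le2$. Hence $\Upsilon$ is $\hat K$-tame for $0\le\sigma\le1$. By (4.6), $E((1-\sum\chi_i)\psi)=o(1)$, so
$$\int_I\Upsilon\sum_i\chi_i\psi\,dx=1+o(1)\qquad\text{at }\sigma=0.$$
Consequently, for some $i$, there is a square $\mathcal B\subset\{|x-x_i|<r,\ 0<\sigma<1\}$ of side $\hat K^{-C}$ on which $|\Upsilon|\ge\hat K^{-C}$. Since $u_{xx}\asymp A$ there, we may pass to a smaller square of this kind on which $|u_x|\ge\hat K^{-C}$.

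By (H1), Lemma 2.1 applies from time $0$ with velocity bound $\hat K^C$. Thus the actual solution $U$ satisfies the hypotheses of Lemma 4.2. It follows that $\Upsilon U_x$ has constant sign and modulus at least $\exp(-\hat K^C)$ on a subsquare of side $\exp(-\hat K^C)$.

Let $g\ge0$ be a standard bump on that subsquare. Apply Lemma 4.1 with $g_0=\epsilon g$, where $\epsilon=\exp(-\hat K^{C'})$ and $C'$ is large. The history changes by $o(1)$ in $C^k$. The velocity for $\sigma\in[1,\sigma(t_{Q+3})]$ is unchanged, and the new solution $\tilde U$ satisfies
$$\tilde\Gamma-\Gamma=-\epsilon\iint\Upsilon g\tilde U_x\,dx\,dt,\qquad\|\tilde U_x-U_x\|_{L^\infty(\mathcal B)}\le\epsilon\exp(\hat K^C).$$
Thus $|\tilde\Gamma-\Gamma|\ge\epsilon\exp(-\hat K^C)$. Keeping the better of the two solutions and taking $\sigma_0=1$, we have
$$\exp(-\hat K^{C_*})\le|\Gamma|\le\exp(\hat K^{C_*}),\qquad H\le\exp(\hat K^{C_*}),\tag{4.12}$$
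where $C_*$ is independent of $Q$, $M$ and $\lambda$.

**Step 5:** We restore exact double zeros. Choose $Q\ge4$ so that
$$\frac45(Q-1)>C_*,\qquad\frac45\cdot\frac{Q+2}{Q+4}>\beta.$$
Since $A$ increases and $|\partial_t\log A|\le P$, we have $\sigma(t)=A(t)^{4/5+o(1)}$ for $t\ge t_3$. By (4.11) and (4.12), on $[t_{Q-1},t_{Q+3}]$,
$$\gamma=\Gamma(1+o(1)),\qquad\|h\|\le\delta^{M-C}|\Gamma|.$$
Define
$$\hat A(t+\tau)=|\Gamma|e^{\lambda\sigma}\delta^{-2},\qquad\hat\phi(t+\tau)=\delta^2(\gamma\psi+h)/\Gamma.$$
Then $u=\pm\hat A\hat\phi$, and the reflection symmetry takes care of the sign.

By parabolic regularity, $\hat\phi$ is $\hat K$-tame on $\tau+[t_Q,t_{Q+3}]$. So are $\log\hat A$ and the $n+1$ delayed copies of the solution. The exponents do not depend on $M$.

Put $\hat r=\hat K^{-Q-4}$, which is $o(\delta)$. For $2\le i\le N-2$ and $|x-x_i|\le\hat r$, we have
$$b'=2\kappa_i^{4/5}q_i^\infty+o(1).$$
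This is bounded away from zero because $y_*\ne0$. Together with (H2), it shows that all the delayed copies have $x$-derivative at least $\hat K^{-C}$ in modulus there.

Interpolation in $x$ gives $\|h/\Gamma\|_{C^3(\bar I)}\le\hat K^{C-M/C}$, with $C$ independent of $M$. By the constraints in (4.5), a bound of the same form holds for $\hat\phi(x_i,\cdot)$ and $\hat\phi_x(x_i,\cdot)$. These functions of time are tame. Interpolation in $t$ therefore gives such a bound for any fixed number of their derivatives.

Apply Lemma 4.1 and (4.3) at level $n+1$, with radius $\hat r$. For $\alpha_0$ and $\alpha_1$ take $-u(x_i,t)$ and $-u_x(x_i,t)$, multiplied by a cutoff that is supported in $\tau+(t_Q,t_{Q+3})$ and equals $1$ on
$$\hat W=\tau+[t_{Q+1},t_{Q+2}].$$
By (4.2), for large $M$ the changes of $\hat\phi$ and of all the delayed copies are smaller in $C^k$ than any prescribed power of $1/\hat K$. Tameness is preserved. Now $\hat\phi=\hat\phi_x=0$ at $x_2,\dots,x_{N-2}$ throughout $\hat W$.

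**Step 6:** We verify the new hypotheses. Condition (H2) was checked in Step 5.

On $\hat W$ we have $\log\hat A(t+\tau)=A(t)^{4/5+o(1)}$. This gives the first two assertions of (H1), as well as $\log\hat A(\hat t_+)\ge A(t_+)^\beta$. The bounds at earlier times follow from the old (H1), Lemma 2.1, (4.11), (4.12) and (2.1).

Finally,
$$\delta^{-2}\hat\phi=\psi^*+O(\lambda)+o(1),$$
uniformly and with three scaled derivatives. By (4.4), this gives (H3). The new constants $\hat\kappa_i$ are independent of $R$ by the convergence in Step 1, and they satisfy
$$\hat\kappa_i=\tfrac12\kappa_i^{2/5}(c_i-c_{i-1})\Psi''(y_*)+O(\lambda).$$
Thus they lie in a compact subset of $(0,\infty)$ depending only on $N$ and $\Lambda$.

For (H4), choose $\iota$ so small that $|(\psi^*)''|\le\hat\eta/2$ near $x_N$. The same inequality holds whenever $|y|$ exceeds a large constant. On the remaining bounded scaled intervals near $x_1$ and $x_{N-1}$, the limiting profile has only simple zeros, by Lemma 3.1(2) and the choice of $\iota$. Near the other points we use (4.4) and the exact double zeros. These properties persist for small $\lambda$, which proves (H4). ∎

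### 4.3. The lower bound

We can now prove the main result.

**Theorem 4.4.** *Let $\nu,\mu,\ell,\tau>0$ and $a\in C^\infty([0,\ell])$. Fix $T>0$, $k\ge3$ and $0<\beta<4/5$, and put $n=\lceil T/\tau\rceil$. For every sufficiently large $R$, there is a smooth clamped history $v$ with $\|v\|_{C^k}+\|v\|_c\le R$ such that the solution of (1.1) satisfies*
$$\sup_{0\le t\le T}\|u(t)\|\ge\exp^{[n]}(R^\beta).$$

*Proof.* Take $N=3n+1$ points in $I$. If $a$ is not constant, take them where $a_x\ne0$. Put
$$\phi(x)=x^3(\ell-x)^3\prod_{i=1}^N(x-x_i)^2.$$
Fix $t_+\in(-\tau,T-n\tau)$. Choose a smooth function $\vartheta\le1$ on $[-\tau,0]$ that increases from $0$ to $1$ on $[-\tau,t_+]$ and vanishes at $0$. Let $v=R^{\vartheta(t)}\phi(x)$, $K=\log R$ and $r=1/K$, and define $t_-$ by $\vartheta(t_-)=K^{-1/2}$. For some $\Lambda_0$, this is a configuration of type $(0,N,\Lambda_0,\eta)$ for every $\eta>0$.

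Fix $\beta_1\in(\beta,4/5)$. In Proposition 4.3 with exponent $\beta_1$, choose $\Lambda_1,\dots,\Lambda_n$ in this order. Then choose $\eta_n=1,\eta_{n-1},\dots,\eta_0$ in this order, and apply the proposition $n$ times. The successive final amplitudes satisfy
$$A_0=R,\qquad A_{j+1}\ge\exp(A_j^{\beta_1}).$$
The last window lies in $(0,T)$. At its end, (H1) and (H3) give
$$\|u\|\ge A_n^{1/2}\ge\exp^{[n]}(cR^{\beta_1}).$$
The resulting history has $C^k$ norm $O(R\log^kR)$. Since $\beta<\beta_1$, renaming $R$ completes the proof. ∎

**Remark 4.5.** (i) Since $\|u\|\le C\|u_{xx}\|$, Theorems 2.3 and 4.4 give the two-sided estimate of the introduction. In the phase space of [1], they give the bounds $\exp^{[n]}(R^\beta)$ and $\exp^{[n]}(CR)$.

(ii) For a fixed delay, however small, and a fixed smooth damping, however strong, there is no integer $j$ such that an estimate $\|u(t)\|\le\exp^{[j]}(C_T(1+\|v\|_c))$ holds on every interval $[0,T]$. This is consistent with the stability theorem of [1], where the admissible delay depends on the history.

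## 5. Conclusion

For a constant delay and a smooth damping coefficient, the worst-case size of solutions of (1.1) on a fixed time interval contains exactly one exponential per delay interval. For histories bounded in $C^k$ with $k\ge3$, the top exponent $4/5$ is also optimal.

Two questions are left open. The first is the exact top exponent for histories bounded only in $C([-\tau,0];H_0^2(I))$. The second is whether a single solution can gain one exponential on every delay interval for all time. Our construction uses up three double zeros at each stage, so the history depends on the number of stages.
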